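\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{\bf An elementary proof of stable and robust $\ell_p$-constrained recovery via robust width property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}: Zhou and Yu (2017) showed that the robust width property characterizes stable and robust $\ell_p$-constrained recovery, and that standard Gaussian matrices have this property with an optimal number of rows. We give self-contained proofs of both theorems. The characterization takes a few lines once the property is written as a single inequality. The Gaussian theorem follows from a union bound over short integer vectors and one averaging step, for all $1\leq p\leq\infty$ at once and without empirical process theory.\\
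{\bf Keywords}: Compressive sensing; Robust width property; Gaussian width; Maurey's empirical method.

\section{Introduction}
Compressive sensing (CS), which originates in \cite{crt,d}, reconstructs structured signals from few linear measurements (see \cite{fr} for background). Let $\mathcal{H}$ be a finite-dimensional Hilbert space with norm $\nm{\cdot}_2$, and let $\Phi:\mathcal{H}\to\mathbb{F}^m$ be linear, where $\mathbb{F}\in\{\mathbb{R},\mathbb{C}\}$. A signal $x^{\natural}$ near a model set $\mathcal{A}\subseteq\mathcal{H}$ is observed through $y=\Phi x^{\natural}+e$ with $\nm{e}_{\ell_p}\leq\varepsilon$. One estimates it by solving
\begin{align}
\min_{x}\ \nm{x}_{\sharp}\quad\text{subject to}\quad\nm{\Phi x-y}_{\ell_p}\leq\varepsilon,\label{min}
\end{align}
where the norm $\nm{\cdot}_{\sharp}$ is adapted to $\mathcal{A}$. For $p=2$, Cahill and Mixon \cite{cm} found that this program is stable and robust exactly when $\Phi$ has the robust width property (RWP). Zhou and Yu \cite{zy} proved two main results for general $p$: the same characterization (their Theorem 1), and the RWP of Gaussian matrices (their Theorem 4). We prove both in full.

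The difficulty lies in the Gaussian theorem. In \cite{zy} it is deduced from a small ball inequality for empirical processes, quoted from \cite{dlr}. The shortest alternative we know combines H\"older's inequality with Lemma 2.1 of \cite{pv}. That lemma rests on symmetrization, the Ledoux--Talagrand contraction principle and Gaussian concentration for Lipschitz functions. Other approaches to sparse recovery have two stages. They first control $\Phi$ on all sparse vectors, by nets \cite{bddw} or by VC theory \cite{lm}, and then pass to approximately sparse vectors. Oliveira \cite{o} and Lecu\'e and Mendelson \cite[Lemma 2.7]{lm} carry out the second stage by Maurey's sampling method \cite{p}. Theirs is the closest earlier argument, and our averaging step is an adaptation of it.

Our simplification is to drop the first stage. Up to scaling, Maurey's method only produces integer vectors of small $\ell_1$ norm. There are finitely many of these, so a union bound handles them, and their number can be compared directly with the Gaussian width. The whole proof then needs only the inequalities of Markov, Jensen and H\"older and three one-dimensional Gaussian integrals. Counting Maurey's samples is a classical way to bound covering numbers (see, e.g., \cite{rv}). A related use of lattice points and union bounds is the random rounding method of Klartag and Livshyts (see \cite{l}).

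Section 2 recalls the RWP and proves the characterization. Section 3 reduces the RWP to finitely many inequalities. Section 4 verifies them for Gaussian matrices and derives the recovery guarantee, and Section 5 concludes.

\section{Robust width property}
We take the following two notions from \cite{zy} and \cite{cm}, respectively. Throughout, $1\leq p\leq\infty$ and $\rho,\alpha>0$.

\begin{definition}
The operator $\Phi$ has the $(p,\rho,\alpha)$-RWP over the unit ball $B_{\sharp}$ of $\nm{\cdot}_{\sharp}$ if, for all $x\in\mathcal{H}$, the inequality $\nm{\Phi x}_{\ell_p}<\alpha\nm{x}_2$ implies $\nm{x}_2\leq\rho\nm{x}_{\sharp}$.
\end{definition}

Read as a disjunction, this implication says precisely that
\begin{align}
\nm{x}_2\leq\max\{\rho\nm{x}_{\sharp},\ \alpha^{-1}\nm{\Phi x}_{\ell_p}\}\quad\text{for all }x\in\mathcal{H}.\label{max}
\end{align}

\begin{definition}
The triple $(\mathcal{H},\mathcal{A},\nm{\cdot}_{\sharp})$ is a CS space with bound $L$ if $0\in\mathcal{A}$ and, given any $a\in\mathcal{A}$, each $v\in\mathcal{H}$ splits as $v=v_1+v_2$ with
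$$
\nm{a+v_1}_{\sharp}=\nm{a}_{\sharp}+\nm{v_1}_{\sharp},\qquad\nm{v_2}_{\sharp}\leq L\nm{v}_2.
$$
\end{definition}

\begin{theorem}[Theorem 1 in \cite{zy}]
Let $(\mathcal{H},\mathcal{A},\nm{\cdot}_{\sharp})$ be a CS space with bound $L$ and let $\Phi:\mathcal{H}\to\mathbb{F}^m$ be linear. Consider the statements:\\
(a) $\Phi$ has the $(p,\rho,\alpha)$-RWP over $B_{\sharp}$.\\
(b) Whenever $y=\Phi x^{\natural}+e$ with $x^{\natural}\in\mathcal{H}$ and $\nm{e}_{\ell_p}\leq\varepsilon$, each solution $x^{\star}$ of (\ref{min}) obeys
$$
\nm{x^{\star}-x^{\natural}}_2\leq C_0\nm{x^{\natural}-a}_{\sharp}+C_1\varepsilon\quad\text{for all }a\in\mathcal{A}.
$$
If $\rho\leq 1/(4L)$, then (a) gives (b) with $C_0=4\rho$ and $C_1=2/\alpha$. Conversely, (b) gives (a) with $\rho=2C_0$ and $\alpha=1/(2C_1)$.
\end{theorem}

The proof below condenses the one in \cite{cm,zy} and keeps its estimate of $\nm{v_1}_{\sharp}$. Working with (\ref{max}) lets us use the RWP only once, and reduces the converse to decoding the data $y=0$.

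\medskip\noindent
{\bf Proof.} $(a)\Rightarrow(b)$: Put $\sigma=\nm{x^{\natural}-a}_{\sharp}$ and split $v=x^{\star}-x^{\natural}$ as in Definition 2. Since $x^{\natural}$ is feasible, $\nm{\Phi v}_{\ell_p}\leq2\varepsilon$ and $\nm{x^{\star}}_{\sharp}\leq\nm{x^{\natural}}_{\sharp}\leq\nm{a}_{\sharp}+\sigma$. As $a+v_1=x^{\star}-(x^{\natural}-a)-v_2$, we get
$$
\nm{v_1}_{\sharp}=\nm{a+v_1}_{\sharp}-\nm{a}_{\sharp}\leq2\sigma+\nm{v_2}_{\sharp},\quad\text{so}\quad\nm{v}_{\sharp}\leq2\sigma+2L\nm{v}_2.
$$
Now (\ref{max}) yields $\nm{v}_2\leq\max\{2\rho\sigma+\frac12\nm{v}_2,\,2\varepsilon/\alpha\}$, that is, $\nm{v}_2\leq\max\{4\rho\sigma,\,2\varepsilon/\alpha\}$.

$(b)\Rightarrow(a)$: Given $x$, take $x^{\natural}=x$, $e=-\Phi x$, $\varepsilon=\nm{\Phi x}_{\ell_p}$ and $a=0$. Then $y=0$ and $x^{\star}=0$, so
$$
\nm{x}_2\leq C_0\nm{x}_{\sharp}+C_1\nm{\Phi x}_{\ell_p}\leq\max\{2C_0\nm{x}_{\sharp},\,2C_1\nm{\Phi x}_{\ell_p}\},
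$$
which is (\ref{max}). \hfill$\square$

\section{Bounds on integer vectors imply RWP}
From now on $\mathcal{H}=\mathbb{R}^N$, $\nm{\cdot}_{\sharp}=\nm{\cdot}_{\ell_1}$ and $\Phi$ is a real $m\times N$ matrix. For a positive integer $k$, let $\Lambda_k=\{z\in\mathbb{Z}^N:\nm{z}_{\ell_1}\leq k\}$. We test $\Phi$ on this finite set only, by requiring
\begin{align}
\nm{\Phi z}_{\ell_1}\geq\frac m4\nm{z}_{\ell_2}\quad\text{and}\quad\nm{\Phi z}_{\ell_2}^2\leq4m\nm{z}_{\ell_2}^2\qquad\text{for all }z\in\Lambda_k.\label{test}
\end{align}

\begin{lemma}
If (\ref{test}) holds for some $k\geq256\min\{N,\rho^{-2}\}$, then $\Phi$ has the $(p,\rho,m^{1/p}/8)$-RWP over $B_{\ell_1}$ for every $1\leq p\leq\infty$.
\end{lemma}

\noindent
{\bf Proof.} Let $\nm{x}_{\ell_1}=1$ and $\nm{x}_{\ell_2}>\rho$. By homogeneity and H\"older's inequality $\nm{\Phi x}_{\ell_p}\geq m^{1/p-1}\nm{\Phi x}_{\ell_1}$, it is enough to prove $\nm{\Phi x}_{\ell_1}\geq\frac m8\nm{x}_{\ell_2}$.

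Let $Y_1,\dots,Y_k$ be independent, each equal to $\mathrm{sgn}(x_j)$ times the $j$-th coordinate vector with probability $|x_j|$. Their sum $Z$ has mean $kx$, and both $Y_1$ and $Z$ take values in $\Lambda_k$. Variances add, so $E\nm{\Phi(Z-kx)}_{\ell_2}^2\leq kE\nm{\Phi Y_1}_{\ell_2}^2\leq4km$. By Jensen's inequality and (\ref{test}),
\begin{align*}
\frac{km}{4}\nm{x}_{\ell_2}\leq\frac m4E\nm{Z}_{\ell_2}\leq E\nm{\Phi Z}_{\ell_1}
&\leq k\nm{\Phi x}_{\ell_1}+\sqrt m\,E\nm{\Phi(Z-kx)}_{\ell_2}\\
&\leq k\nm{\Phi x}_{\ell_1}+2m\sqrt k.
\end{align*}
Since $\nm{x}_{\ell_2}\geq\max\{N^{-1/2},\rho\}\geq16/\sqrt k$, the term $2m\sqrt k$ is at most half of the left-hand side. The claim follows. \hfill$\square$

\section{Recovery results via RWP}
Now let $\Phi$ be standard Gaussian, meaning that its entries are independent copies of $G\sim N(0,1)$. Condition (\ref{test}) can be checked one vector at a time.

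\begin{lemma}
Condition (\ref{test}) fails with probability less than $2\,(\ee+2\ee N/k)^k\,\ee^{-m/2}$.
\end{lemma}

\noindent
{\bf Proof.} For fixed $z\neq0$, the vector $h=\Phi z/\nm{z}_{\ell_2}$ has independent $N(0,1)$ entries. We have $E\ee^{-4|G|}\leq\frac{1}{\sqrt{2\pi}}\int_{\mathbb{R}}\ee^{-4|u|}du<\frac15$ and $E\ee^{G^2/4}=\sqrt2$. Markov's inequality, applied to $\exp(-4\nm{h}_{\ell_1})$ and to $\exp(\nm{h}_{\ell_2}^2/4)$, gives
$$
P\big(\nm{h}_{\ell_1}<m/4\big)\leq(\ee/5)^m,\qquad P\big(\nm{h}_{\ell_2}^2>4m\big)\leq(\sqrt2/\ee)^m.
$$
Both bounds are less than $\ee^{-m/2}$. The positive and negative parts of $z\in\Lambda_k$ form a list of $2N$ nonnegative integers with sum at most $k$. Hence $|\Lambda_k|\leq\binom{2N+k}{k}\leq(\ee+2\ee N/k)^k$, and a union bound finishes the proof. \hfill$\square$

\medskip
To state the Gaussian theorem, let $T=\rho^{-1}B_{\ell_1}\cap\mathbb{S}^{N-1}$, where $\mathbb{S}^{N-1}$ is the Euclidean unit sphere. Its Gaussian width is $w(T)=E\sup_{x\in T}\langle g,x\rangle$ with $g\sim N(0,I_N)$. What remains is to compare the count in Lemma 2 with $w(T)$, which we do by a standard block construction.

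\begin{theorem}[Theorem 4 in \cite{zy}]
There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $\rho>0$ and $m\geq c_0w(T)^2$. With probability greater than $1-2\ee^{-c_2m}$, an $m\times N$ standard Gaussian matrix has the $(p,\rho,c_1m^{1/p})$-RWP over $B_{\ell_1}$ for all $1\leq p\leq\infty$ simultaneously. One may take $c_0=51200$, $c_1=1/8$ and $c_2=1/4$.
\end{theorem}

\noindent
{\bf Proof.} If $\rho>1$, then $T$ is empty and every matrix has the RWP. Otherwise, set
$$
s=\lfloor\min\{N,\rho^{-2}\}\rfloor\geq1,\qquad n=\lfloor N/s\rfloor\geq1,\qquad t=\sqrt{\log(3n)}.
$$
From $(t+u)^2/2\leq t^2+u^2$ we get
$$
P(|G|\geq t)\geq\sqrt{2/\pi}\int_0^\infty\ee^{-t^2-u^2}du=\frac1{3\sqrt2\,n}.
$$
So the largest of $n$ independent copies of $|G|$ is at least $t$ with probability at least $1-\ee^{-1/(3\sqrt2)}>1/5$, and its mean is at least $t/5$.

Fix $s$ disjoint blocks of $n$ coordinates. In each block, pick an index $j$ maximizing $|g_j|$ and put $x_j=\mathrm{sgn}(g_j)/\sqrt s$. Let all other entries of $x$ be zero. Almost surely $\nm{x}_{\ell_2}=1$ and $\nm{x}_{\ell_1}=\sqrt s\leq\rho^{-1}$, so
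$$
w(T)\geq E\langle g,x\rangle\geq t\sqrt s/5.
$$

Take $k=512s$, which is admissible in Lemma 1. Since $N<2ns$, we have $\ee+2\ee N/k\leq\ee(1+n/128)\leq3n$. Moreover,
$$
k\log(3n)=512\,st^2\leq12800\,w(T)^2\leq m/4.
$$
By Lemma 2, (\ref{test}) fails with probability less than $2\ee^{m/4}\ee^{-m/2}=2\ee^{-m/4}$. Lemma 1 completes the proof. \hfill$\square$

\medskip
The sparse recovery guarantee is derived in \cite{zy} with the help of a further quoted result, an upper bound for $w(T)$. Here it needs no width estimate at all. Write $\Sigma_s$ for the set of vectors with at most $s$ nonzero entries.

\begin{cor}[Corollary 1 in \cite{zy}]
Let $1\leq s\leq N$ be an integer, let $0<\eta<1$, and let $\Phi$ be an $m\times N$ standard Gaussian matrix with
$$
m\geq10^4s\log(\ee N/s)+2\log(2/\eta).
$$
With probability greater than $1-\eta$, the following holds for all $1\leq p\leq\infty$, all $x^{\natural}\in\mathbb{R}^N$ and all $y=\Phi x^{\natural}+e$ with $\nm{e}_{\ell_p}\leq\varepsilon$. Each solution $x^{\star}$ of (\ref{min}) with $\nm{\cdot}_{\sharp}=\nm{\cdot}_{\ell_1}$ obeys
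$$
\nm{x^{\star}-x^{\natural}}_{\ell_2}\leq\frac1{\sqrt s}\inf_{a\in\Sigma_s}\nm{x^{\natural}-a}_{\ell_1}+\frac{16\,\varepsilon}{m^{1/p}}.
$$
\end{cor}

\noindent
{\bf Proof.} The triple $(\mathbb{R}^N,\Sigma_s,\nm{\cdot}_{\ell_1})$ is a CS space with bound $\sqrt s$, as one sees by letting $v_2$ be the restriction of $v$ to the support of $a$. Take $\rho=1/(4\sqrt s)$ and $k=4096s$. Then
$$
k\log(\ee+2\ee N/k)\leq k\log(3N/s)\leq5000\,s\log(\ee N/s)\leq m/2-\log(2/\eta).
$$
Lemmas 1 and 2 give the $(p,\rho,m^{1/p}/8)$-RWP for all $p$ with probability greater than $1-\eta$, and Theorem 1 applies. \hfill$\square$

\section{Conclusion}
We have proved both main results of \cite{zy} from first principles. For the characterization, the gain is a shorter form of the argument of \cite{cm}, with the same constants. For Gaussian matrices, the method is different: a test on finitely many integer vectors replaces the small ball inequality, and no symmetrization, contraction principle, Lipschitz concentration or restricted isometry estimate is needed. A single event serves every $p$, including $p=\infty$. Like the theorem itself, this argument is specific to the $\ell_1$ ball. The heavier tools used in \cite{pv} give better numerical constants and apply to arbitrary subsets of the sphere.

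\end{document}
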